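# A two-thirds law for balancing utility and cost in dynamic treatment regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime that pays for its covariates must decide when to assess a patient, which covariates to assess, and how to treat. We solve this problem to leading order in the price $\lambda$ of assessment, over an infinite horizon and over all subsets of covariates. The covariates follow a diffusion with constant covariance and a nonlinear, treatment-dependent drift. The best profit falls short of the full-information utility by $K\lambda^{2/3}+o(\lambda^{2/3})$, and we characterize $K$ exactly. An assessment budget $N$ therefore leaves a utility gap of order $N^{-2}$, against $N^{-1}$ for the best schedule fixed in advance. The optimum can be approached using an estimate of a single contrast function. Up to a logarithmic factor, the choice of covariates reduces to static best-subset regression. For well-conditioned covariates with additive costs, an explicit rule with no subset search is optimal up to a dimension-free factor.

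## 1 Introduction

Dynamic treatment regimes (DTRs) adapt treatment to a patient's evolving covariates (Murphy, 2003). Most of their theory regards those covariates as free. In the long-term management of a disease, however, repeated tests can be a large part of the expense, so a regime should also say what to measure and when.

Chen and Zhang (2025) formulated this problem and proposed balanced Q-learning, which estimates a contrast for every combination of candidate covariate sets over two stages. Zhou et al. (2026) study a related sequential testing problem with incomplete training data. The number of such contrasts grows exponentially with the numbers of stages and covariates. Chen and Zhang name two resulting problems: many covariates, and an infinite horizon under Markov assumptions. A more basic question comes from the literature that evaluates prespecified monitoring strategies (Neugebauer et al., 2017; Kreif et al., 2021): how much can be gained by individualizing assessment?

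Costly observation also has a long history in control. Anderson and Friedman (1978) characterize optimal inspections of a Brownian motion through a free boundary problem. Winkelmann et al. (2014) and Reisinger and Tam (2022) give optimality equations and numerical methods for Markov chains whose whole state can be observed for a fee. Barilla (2025) studies vanishing fixed costs in a two-state model. Under smooth losses one finds square-root rules for the inspection interval (Reis, 2006) and nearly optimal age-based schedules for correlated Brownian sources (Ramakanth et al., 2024). To our knowledge, none of this work determines the profit lost to costly assessment for a discrete treatment decision in a general diffusion model, or which covariates such a decision should buy.

This paper gives three results.

1. The optimal loss of profit is $K\lambda^{2/3}+o(\lambda^{2/3})$, where $K$ is an integral over the full-information decision boundary. As a consequence, $N$ individualized assessments do the work of order $N^2$ prescheduled ones.
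2. The integrand of $K$ is the area under a static best-subset regression path, up to a logarithmic factor. For well-conditioned covariates with additive costs, it is an explicit sum over covariates, up to a dimension-free factor.
3. A regime that approaches the constant $K$ can be built from an estimate of the full-information contrast alone.

Two ideas are borrowed. Reducing a small-cost problem to a local Brownian problem is familiar from the theory of transaction costs (Soner and Touzi, 2013; Cai et al., 2017), where the state is observed and the exponent $2/3$ arises by a different mechanism. Lengthening a time step with the distance to a surface is used for numerical integration by Neuenkirch et al. (2019).

**Organization.** Section 2 describes the model. Section 3 characterizes the optimal profit and gives the algorithms. Section 4 treats the choice of covariates and the effect of estimation. Section 5 discusses limitations. Proofs are in the Supplementary Material.

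## 2 Problem Formulation

**Notation.** Write $[d]=\{1,\dots,d\}$, $x_+=\max(x,0)$, and $I(\cdot)$ for an indicator. The subvector of $s$ indexed by $j\subseteq[d]$ is $s_j$, and $e_i$ is the $i$th unit vector. Unless stated otherwise, $c$ is a positive constant that depends only on the model and may change from line to line.

**Covariates and treatments.** A patient has covariates $S_t\in\mathbb R^d$ and receives treatment $A_t\in\{0,1\}$, with
$$dS_t=b(S_t,A_t)\,dt+dW_t,\qquad S_0=s_0. \tag{2.1}$$
Here $s_0$ is known, $b$ is bounded and measurable, and $W$ is a Brownian motion with positive definite covariance $\Sigma$.

The covariates in a possibly empty set $l\subsetneq[d]$ are observed continuously at no cost. Any *panel* $j\subseteq j^{\rm f}:=[d]\setminus l$ can be assessed at cost $C(j)$, which reveals its current values. The function $C$ is monotone and subadditive, $C(\emptyset)=0$, and $C_{\min}:=\min_{j\ne\emptyset}C(j)>0$. A menu of laboratory tests fits this description if $C(j)$ is the cost of the cheapest collection of tests covering $j$.

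**Regimes.** A regime $\pi$ chooses times $0\le\tau_1\le\tau_2\le\cdots$, nonempty panels $J_1,J_2,\dots$, and treatments $A_t$. Each decision is a measurable function of the path of the free covariates so far and of the results of earlier assessments. Several assessments may follow one another at the same instant, but only finitely many occur in a bounded interval. Thus $A_t$ is a nonanticipating functional of the path, and (2.1) has a unique weak solution by Girsanov's theorem.

**Observed data.** As in Chen and Zhang (2025), training patients are fully observed. Their data will enter only through an estimate of the contrast defined below. We treat $\Sigma$ as known, since the quadratic variation of one trajectory determines it.

**The utility and cost.** Let $\rho>0$ be a discount rate. Let $r(s,a)$ be the rate of benefit net of treatment costs, with at most linear growth in $s$. Define
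$$\mathrm{Utility}(\pi)=E\int_0^\infty e^{-\rho t}r(S_t,A_t)\,dt,\qquad \mathrm{Cost}(\pi)=E\sum_ke^{-\rho\tau_k}C(J_k),$$
and $\mathrm{Profit}_\lambda=\mathrm{Utility}-\lambda\,\mathrm{Cost}$. The full-information value $V$ and contrast $\Delta$ satisfy
$$\rho V=\tfrac12\mathrm{tr}(\Sigma\nabla^2V)+b(\cdot,0)^\top\nabla V+r(\cdot,0)+\Delta_+, \tag{2.2}$$
$$\Delta=r(\cdot,1)-r(\cdot,0)+\{b(\cdot,1)-b(\cdot,0)\}^\top\nabla V.$$

**Assumption 1 (Regularity).** Equation (2.2) has a solution $V\in C^2$ with bounded gradient. The gradient $\nabla\Delta$ exists, is uniformly continuous, and satisfies $|\nabla\Delta|\le c_1$.

**Assumption 2 (Margin condition).** There is $c_0>0$ such that $|\nabla\Delta|\ge c_0$ wherever $|\Delta|\le c_0$.

By standard elliptic theory, Assumption 1 holds if $b$ and $r$ are bounded with bounded first and second derivatives. Assumption 2 makes the decision boundary $\mathcal B=\{\Delta=0\}$ a $C^1$ surface.

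Put $\ell(x,a)=x_+-ax$. This equals $|x|$ when $a\ne I(x>0)$ and is zero otherwise. Itô's formula and (2.2) give, for every regime,
$$\mathrm{Gap}(\pi):=V(s_0)-\mathrm{Utility}(\pi)=E\int_0^\infty e^{-\rho t}\ell\{\Delta(S_t),A_t\}\,dt. \tag{2.3}$$
With full information the optimal rule is therefore $A_t=I\{\Delta(S_t)>0\}$, which we call $\pi^*$. Maximizing profit is the same as minimizing
$$L_\lambda(\pi):=V(s_0)-\mathrm{Profit}_\lambda(\pi)=\mathrm{Gap}(\pi)+\lambda\,\mathrm{Cost}(\pi).$$

## 3 Balanced Monitoring

### 3.1 The Optimal Regime

The scale of the problem can be guessed as follows. A patient spends time of order $\epsilon$ with $|\Delta|\le\epsilon$. Assessing every $\epsilon^2$ time units in that region costs about $\lambda/\epsilon$ and leaves a gap of about $\epsilon^2$. These terms balance at $\epsilon=\lambda^{1/3}$. At that scale the drift is negligible and the contrast is nearly linear.

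This suggests a local problem. Let $Z$ be a Brownian motion with covariance $\Sigma$, started at zero. A *local rule* $\eta$ is a regime for $Z$ on an interval $[0,M)$. For $x\in\mathbb R$ and $\beta\in\mathbb R^d$, define
$$U_M(\eta;x,\beta)=E\Big\{\int_0^M\ell(x+\beta^\top Z_u,A_u)\,du+\sum_{\tau_k<M}C(J_k)\Big\}.$$
We call the sum inside the braces the *spending* of $\eta$. Since $\ell(\cdot,a)$ is 1-Lipschitz, $U_M$ is Lipschitz in $(x,\beta)$, uniformly in $\eta$. Set
$$F_M(x,\beta)=\inf_\eta U_M(\eta;x,\beta),\qquad \kappa(\beta)=\lim_{M\to\infty}\frac1M\int_{\mathbb R}F_M(x,\beta)\,dx. \tag{3.1}$$
The function $\kappa$ depends only on $\Sigma$, $l$ and $C$.

Let $p_t^*$ be the density of $S_t$ under $\pi^*$, and let $\mathcal H$ be surface measure on $\mathcal B$. The discounted occupation of the boundary is
$$\nu=\int_0^\infty e^{-\rho t}\nu_t\,dt,\qquad \nu_t(ds)=\frac{p_t^*(s)}{|\nabla\Delta(s)|}\,\mathcal H(ds).$$

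**Theorem 3.1.** *Let Assumptions 1 and 2 hold. The limit in (3.1) exists, the constant*
$$K=\int_{\mathcal B}\kappa\{\nabla\Delta(s)\}\,\nu(ds)$$
*is finite, and as $\lambda\to0$,*
$$\sup_\pi\mathrm{Profit}_\lambda(\pi)=V(s_0)-K\lambda^{2/3}+o(\lambda^{2/3}).$$
*Moreover, $K>0$ if and only if $\partial_i\Delta(s)\ne0$ for some $i\in j^{\rm f}$ and $s\in\mathcal B$.*

The supremum is over all regimes, including those that choose treatments in order to reduce later assessment.

Call a regime *prescheduled* if its times and panels are nonrandom. They may depend on $s_0$ and on the model, and its treatments may use all results.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and suppose $K>0$.*

*(a) If $L_\lambda(\pi_\lambda)\sim K\lambda^{2/3}$, then $\mathrm{Gap}(\pi_\lambda)\sim\frac13K\lambda^{2/3}$ and $\lambda\,\mathrm{Cost}(\pi_\lambda)\sim\frac23K\lambda^{2/3}$.*

*(b) As $N\to\infty$,*
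$$\inf\{\mathrm{Gap}(\pi):\mathrm{Cost}(\pi)\le N\}\sim\frac{4K^3}{27N^2}.$$

*(c) Among prescheduled regimes, the infimum of $L_\lambda$ has exact order $\lambda^{1/2}$, and the infimum in (b) has exact order $N^{-1}$.*

Part (a) says that an optimal regime spends twice as much on assessment as it gives up in utility. This ratio does not depend on the dynamics or on the menu of tests.

### 3.2 Algorithm

Algorithm 1 turns an estimated contrast and a family of local rules into a regime.

> **Algorithm 1: Balanced monitoring**
>
> **Require:** an estimate $\widehat\Delta$, a block length $M$, a scale $\epsilon\le M^{-2/3}$, and local rules $\eta_{x,\beta}$ depending measurably on $(x,\beta)$.
>
> Starting at $t=0$, repeat the following steps.
>
> 1. *Review.* Assess $j^{\rm f}$. If $|S_t-s_0|>\log^2(1/\epsilon)$, stop assessing and give treatment 0 from then on.
> 2. Compute $\hat x=\widehat\Delta(S_t)/\epsilon$ and $\hat\beta_i=\{\widehat\Delta(S_t+\epsilon e_i)-\widehat\Delta(S_t)\}/\epsilon$ for $i\in[d]$.
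> 3. If $|\hat x|\le M^{2/3}$, apply $\eta_{\hat x,\hat\beta}$ to $Z_u=(S_{t+\epsilon^2u}-S_t)/\epsilon$ for $0\le u<M$.
> 4. Otherwise, put $y=\min(|\hat x|,1/\epsilon)$ and give treatment $I(\hat x>0)$, without assessment, for a time $M\epsilon^2\lfloor y^{3/2}/M\rfloor$.

Call a family of local rules *near-optimal* if $U_M(\eta_{x,\beta};x,\beta)\le F_M(x,\beta)+1$ and its spending is bounded over all paths when $(x,\beta)$ ranges over a compact set. Such families exist by Lemma S2. They do not depend on outcome data, but may be hard to compute for large $d$. We therefore also give an explicit family.

For $\beta\neq0$, let $v^2=\beta^\top\Sigma\beta$, and let
$$R(j)=\mathrm{var}\{\beta^\top Z_1\mid (Z_1)_{l\cup j}\}$$
be the variance that panel $j$ leaves unexplained. Define
$$\Phi(h)=\min_{j\subseteq j^{\rm f}}\big\{R(j)+vC(j)h^{-3/2}\big\},\qquad \Gamma=\Gamma(\beta)=\int_0^\infty\Phi(h)\,dh. \tag{3.2}$$
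Each $\Phi(h)$ is the value of a best-subset regression with a cost penalty.

> **Algorithm 2: Nested panels**
>
> **Require:** $x$ and $\beta\neq 0$. If $\Gamma=0$, the free covariates determine $x+\beta^\top Z_u$; treat according to its sign and never assess.
>
> 1. For $k\in\mathbb Z$, let $j_k'$ attain $\Phi(2^k)$. Put $j_k=\bigcup_{i\le k}j_i'$ and $h_k=\max(2^k,\Gamma/v^2)$.
> 2. Put $B_u^{\rm free}=E\{\beta^\top Z_u\mid(Z_u)_l\}$ and
> $$B^k_u=E\{\beta^\top Z_u\mid (Z_u)_{l\cup j_k}\}-E\{\beta^\top Z_u\mid (Z_u)_{l\cup j_{k-1}}\}.$$
> Discard the components $B^k$ that vanish identically. At most $d$ remain, and each is recorded as zero at time zero.
> 3. Let $m_u$ be $x+B_u^{\rm free}$ plus the last recorded values of the $B^k$. Give treatment $I(m_u>0)$.
> 4. Whenever the age of the record of $B^k$ is at least $\max\{h_k,\ h_k^{1/4}(|m_u|/v)^{3/2}\}$, assess $j_k$ and record $B^k$. If several records are due, take them one at a time, lowest $k$ first, updating $m_u$ after each.

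Small panels are thus repeated often and large panels rarely. All of them are repeated less often as the patient moves away from the boundary.

## 4 Theoretical Results

The first result compares the dynamic problem (3.1) with the static problem (3.2). Let $\Lambda=1+\log\{C(j^{\rm f})/C_{\min}\}$, which is at most $1+\log d$ for equal additive costs.

**Theorem 4.1.** *There is an absolute constant $c_*$ such that, for all $d$, $l$, $\Sigma$, $C$ and $\beta\ne0$,*
$$\frac{\Gamma(\beta)}{26\,\Lambda^{2/3}}\le\kappa(\beta)\le c_*\Gamma(\beta).$$
*For every $M$, Algorithm 2 satisfies $M^{-1}\int U_M(\eta_{x,\beta};x,\beta)\,dx\le c_*\Gamma(\beta)$.*

The lower bound covers every way of choosing panels in response to earlier results. For well-conditioned covariates with additive costs, neither the logarithm nor the subset search is needed. Consider the conditional covariance matrix of $(Z_1)_{j^{\rm f}}$ given $(Z_1)_l$. Let $\sigma_i^2$ be its diagonal entries, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of the corresponding correlation matrix.

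**Theorem 4.2.** *Suppose $C(j)=\sum_{i\in j}C_i$, and put $\Gamma_0=\sum_{i\in j^{\rm f}}(v|\beta_i|\sigma_iC_i)^{2/3}$. Then*
$$\tfrac18\mu_-^{1/3}\Gamma_0\le\kappa(\beta)\le3c_*\mu_+^{1/3}\Gamma_0.$$
*Algorithm 2 achieves the upper bound when $R(j)$ in (3.2) is replaced by $\mu_+\sum_{i\in j^{\rm f}\setminus j}\beta_i^2\sigma_i^2$. Its panels are then obtained by sorting the ratios $\beta_i^2\sigma_i^2/C_i$.*

We next allow for estimation. Profits are evaluated conditionally on the training data.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. There are constants $M_0,\zeta,c>0$ with the following property. Fix $M\ge M_0$, suppose that $|\widehat\Delta-\Delta|\le\delta$ on the ball of radius $1+\log^2(1/\lambda)$ about $s_0$, and let $\hat\pi$ be given by Algorithm 1. Let $\lambda,\delta\to0$.*

*(a) If $\epsilon=\lambda^{1/3}$, $\delta=o(\epsilon)$, and the local rules are near-optimal, then*
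$$\limsup\lambda^{-2/3}\Big\{\sup_\pi\mathrm{Profit}_\lambda(\pi)-\mathrm{Profit}_\lambda(\hat\pi)\Big\}\le cM^{-1/3}.$$

*(b) If Algorithm 2 supplies the local rules in (a), then*
$$\limsup\lambda^{-2/3}L_\lambda(\hat\pi)\le c_*\int_{\mathcal B}\Gamma(\nabla\Delta)\,d\nu+cM^{-1/3}.$$

*(c) With either family and $\epsilon=\max(\lambda^{1/3},\delta/\zeta)$, we have $L_\lambda(\hat\pi)=O(\lambda^{2/3}+\delta^2)$.*

By part (a), the optimal constant can be approached without estimating a contrast for any restricted set of covariates.

## 5 Discussion

When assessment is cheap, the problem of balancing utility and cost separates into two parts. The full-information contrast determines where assessment is needed. A Brownian problem involving only the covariance and the costs determines what to assess there.

The expansion is asymptotic in $\lambda$. The constants in Theorems 4.1 and 4.2 are absolute, but the remainders in Theorems 3.1 and 4.3 depend on the model, including its dimension. We have not studied their size numerically. The function $\kappa$ is defined variationally, and we neither compute it in closed form nor show that the logarithm in Theorem 4.1 is necessary. Estimation of $\Delta$ is the usual full-information problem and is not addressed here. Measurement error and state-dependent covariance would require further analysis.

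# Supplementary Material

Section S1 contains four lemmas and Section S2 proves the theorems. The proof of Theorem 3.1 uses Theorem 4.1, whose proof concerns only the local problem.

## S1 Auxiliary results

Assumptions 1 and 2 are in force in Lemmas S1–S3. Let $\mathcal F_t$ be the filtration of the whole path of $S$. Write $X_t=\Delta(S_t)/\epsilon$ and $H=M\epsilon^2$, and let $\phi_t$ be the $N(0,t\Sigma)$ density.

**Lemma S1.** *(a) Under every regime and under $\pi^*$, for all $t,y>0$,*
$$P\{|\Delta(S_t)|\le y\}\le cy/\min(1,\sqrt t).$$

*(b) The density $p_t^*(s)$ is positive and jointly continuous for $t>0$, and $\nu$ is finite.*

*(c) Let $\epsilon\to0$ along regimes whose gaps tend to zero, with $M$ fixed. Let $g(x,\beta)$ be continuous and vanish for large $|x|$, and put $\bar g(s)=\int g\{x,\nabla\Delta(s)\}\,dx$. Then, uniformly for $t$ in compact subsets of $(0,\infty)$,*
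$$\epsilon^{-1}Eg\{X_t,\nabla\Delta(S_t)\}\to\int\bar g\,d\nu_t, \tag{S.1}$$
*and the limit is continuous in $t$. Furthermore,*
$$\frac H\epsilon\sum_{k\ge0}e^{-\rho kH}Eg\{X_{kH},\nabla\Delta(S_{kH})\}\to\int\bar g\,d\nu. \tag{S.2}$$

*Proof.* **Step 1: a density bound.** We use the standard Duhamel iteration. Condition on $\mathcal F_t$, and let $f_h$ be the density of $S_{t+h}-S_t$, which exists by Girsanov's theorem. For a smooth test function $\varphi$, apply Itô's formula to $(\varphi*\phi_{h-u})(S_{t+u}-S_t)$. Since $b$ is bounded and $|\nabla\phi_u|\le cu^{-1/2}\phi_{2u}$, we obtain, almost everywhere,
$$|f_h-\phi_h|\le c\int_0^h(h-u)^{-1/2}f_u*\phi_{2(h-u)}\,du.$$
Iterate this inequality, using $\phi_u\le2^{d/2}\phi_{2u}$. The $i$th term is at most $2^{d/2}(c\sqrt{\pi h})^i\phi_{2h}/(i/2)!$, and the remainder tends to zero in $L^1$. Hence
$$|f_h-\phi_h|\le c\sqrt h\,\phi_{2h},\qquad 0<h\le1. \tag{S.3}$$
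Successive conditioning then shows that the density of $S_t$ satisfies $p_t\le c^{\lceil t\rceil}\phi_{2t}(\cdot-s_0)$.

**Step 2: part (a).** We may assume $y\le c_0$. There is $z_0>0$ such that, on any cube of side $z\le z_0$ meeting $\{|\Delta|\le c_0\}$, some partial derivative of $\Delta$ has constant sign and modulus at least $c_0/(2\sqrt d)$. The set $\{|\Delta|\le y\}$ therefore has volume at most $cyz^{d-1}$ in that cube.

Put $h=\min(t,1)$ and tile $\mathbb R^d$ by cubes of side $z_0\sqrt h$. The suprema of any translate of $\phi_{2h}$ over these cubes sum to at most $ch^{-d/2}$. Conditioning on $\mathcal F_{t-h}$ and using (S.3) proves (a).

**Step 3: convergence of densities.** Let $\mathcal I\subset(0,T]$ be compact. For small $h$, Step 1 gives
$$\sup_{t\in\mathcal I}\|p_t-p_{t-h}*\phi_h\|_\infty\le c_{\mathcal I}\sqrt h \tag{S.4}$$
under every regime and under $\pi^*$. Thus $p_t$ has a jointly continuous version. It is positive because $p_t\ge p_{t-h}*(\phi_h-c\sqrt h\phi_{2h})_+$, where the last kernel is nonzero for small $h$ and $p_{t-h}>0$ almost everywhere.

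By (2.3) and (a), for every $y>0$,
$$E\int_0^TI\big[A_t\ne I\{\Delta(S_t)>0\}\big]\,dt\le e^{\rho T}\mathrm{Gap}/y+c_Ty.$$
By Girsanov's theorem, the relative entropy on $\mathcal F_T$ of the regime with respect to $\pi^*$ is at most a constant times the left side. If the gaps tend to zero, the laws therefore converge in total variation. With (S.4), this gives $\sup_{t\in\mathcal I}\|p_t-p_t^*\|_\infty\to0$.

**Step 4: the limits.** By the Gaussian bound on $p_t$ and the volume bound of Step 2, points outside a large ball contribute arbitrarily little to the left side of (S.1), uniformly in $\epsilon$ and $t\in\mathcal I$. Inside the ball, Step 3 lets us replace $p_t$ by $p_t^*$. Take a partition of unity, use $\Delta$ as one coordinate on each piece, and substitute $\Delta=\epsilon x$. This proves (S.1) and the continuity of its limit.

Applying (S.1) under $\pi^*$ and using (a) gives $\nu_t(\mathcal B)\le c/\min(1,\sqrt t)$, so $\nu$ is finite. Also by (a), the terms of (S.2) with $kH\notin[\theta,1/\theta]$ total $O(H/\epsilon+\sqrt\theta+e^{-\rho/\theta})$. The other terms form a Riemann sum. Letting $\epsilon\to0$ and then $\theta\to0$ proves (S.2). ∎

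Given $\mathcal F_t$, any regime acts on the block $[t,t+H)$ as a local rule $\eta$ applied to $Z_u=(S_{t+\epsilon^2u}-S_t)/\epsilon$. Let $N$ be its spending there. The undiscounted contribution of the block to $L_{\epsilon^3}$ is $\epsilon^3\Xi$, where
$$\Xi=\int_0^M\ell(X_{t+\epsilon^2u},A_{t+\epsilon^2u})\,du+N.$$

**Lemma S2.** *Fix $M$, $\bar x$ and $\bar N$. As $\epsilon\to0$, the following hold uniformly over regimes, times $t$, and pasts with $|X_t|\le\bar x$.*

*(a) If $N\le\bar N$ on all paths, then $E(\Xi\mid\mathcal F_t)=U_M\{\eta;X_t,\nabla\Delta(S_t)\}+o(1)$.*

*(b) In all cases, $E(\Xi\mid\mathcal F_t)\ge F_M\{X_t,\nabla\Delta(S_t)\}-o(1)$.*

*Moreover, near-optimal families exist.*

*Proof.* Constants here may depend on $M$ and $\bar x$. Let $Q$ be the conditional law of $Z$, and $Q_0$ its law without drift. The drift of $Z$ is $O(\epsilon)$, so Girsanov's theorem gives $\|dQ/dQ_0-1\|_{L^2(Q_0)}\le c\epsilon$.

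Let $\xi(\eta)$ be $\Xi$ with $X_{t+\epsilon^2u}$ replaced by $X_t+\nabla\Delta(S_t)^\top Z_u$. Put $Z^*=\sup_{u\le M}|Z_u|$, and let $\varpi$ be the bounded modulus of continuity of $\nabla\Delta$. Then $|\Xi-\xi|\le MZ^*\varpi(\epsilon Z^*)$, whose mean tends to zero.

The integral in $\xi$ is at most $Y=M(\bar x+c_1Z^*)$, which has bounded second moments under both laws. If $N\le\bar N$, the Cauchy–Schwarz inequality gives $|E_Q\xi-E_{Q_0}\xi|\le c(1+\bar N)\epsilon$. This proves (a).

For (b), we may assume $E_Q\xi(\eta)\le F_M\le c$, and hence $E_QN\le c$. Let $\eta'$ follow $\eta$ until an assessment would take its spending above $n$. From then on it makes no assessment and gives treatment 0. Since $\xi(\eta')\le\xi(\eta)+YI(N>n)$,
$$E_Q\xi(\eta)\ge E_Q\xi(\eta')-cn^{-1/2}\ge F_M-c(1+n)\epsilon-cn^{-1/2}.$$
Take $n=\epsilon^{-2/3}$.

The same truncation under $Q_0$ shows that rules with bounded spending approach $F_M$. Choose such a rule at each point of a fine grid of values of $(x,\beta)$, and use the nearest grid point. The Lipschitz property of $U_M$ makes this family near-optimal. ∎

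**Lemma S3.** *There are $M_0,\zeta,c>0$ with the following property. Fix $M\ge M_0$. Suppose the spending of $\eta_{x,\beta}$ is bounded on compact sets, and $U_M(\eta_{x,\beta};x,\beta)\le\bar F(x,\beta)$ with $\bar F$ continuous for $\beta\ne0$. Suppose $|\widehat\Delta-\Delta|\le\delta\le\zeta\epsilon$ on the ball of radius $1+\log^2(1/\epsilon)$ about $s_0$. Then Algorithm 1 has $L_{\epsilon^3}(\hat\pi)=O(\epsilon^2)$ as $\epsilon\to0$. If also $\delta=o(\epsilon)$, then*
$$\limsup\frac{L_{\epsilon^3}(\hat\pi)}{\epsilon^2}\le\frac1M\int_{\mathcal B}\int_{|x|\le M^{2/3}+2}\bar F\{x,\nabla\Delta(s)\}\,dx\,\nu(ds)+cM^{-1/3}.$$

*Proof.* Take $\zeta=\min\{1,c_0/(8\sqrt d)\}$, so that $|\hat x-X_t|\le1$. We bound the losses arising from Steps 1, 4 and 3 of the algorithm in turn.

**Leaving the ball.** Let $T$ be the time at which Step 1 ends assessment. That review costs $O(\epsilon^3)$, and the later loss is at most $cE\{e^{-\rho T}(1+|S_T-s_0|);T<\infty\}$. For small $\theta>0$, Itô's formula shows that $\exp\{-\rho t+\theta(1+|S_t-s_0|^2)^{1/2}\}$ is a supermartingale. The later loss is therefore at most $c\exp\{-\theta\log^2(1/\epsilon)/2\}=o(\epsilon^2)$.

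**Intervals far from the boundary.** In Step 4 we have $M^{2/3}\le y\le1/\epsilon$. The interval has length between $\epsilon^2y^{3/2}/2$ and $\epsilon^2y^{3/2}\le1$. Let $D$ be the largest change of $X$ from its initial value during the interval.

The drift contributes at most $c\epsilon y^{3/2}\le y/8$ to $D$ for small $\epsilon$. The noise contributes at most a variable distributed as $c_1y^{3/4}\sup_{u\le1}|W_u|$. Hence, if $M_0$ is large, conditionally on the past,
$$P(D\le y/4)\ge\tfrac12,\qquad y^{3/2}E(D-y/2)_+\le1.$$
Initially $X$ has the sign of $\hat x$ and modulus at least $y/2$. The expected loss of the interval, including its review, is thus at most $\epsilon^3\{1+C(j^{\rm f})\}$.

Put $\bar X_t=\min(|X_t|,1/\epsilon)$ and $\chi(z)=\max(z,M^{2/3})^{-3/2}$. When $D\le y/4$, we have $\bar X\le2y$ throughout the interval. The integral of $\chi(\bar X_t)$ over the interval therefore has conditional mean at least $\epsilon^2/12$. It follows that all such intervals together lose at most
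$$c\epsilon\,E\int_0^\infty e^{-\rho t}\chi(\bar X_t)\,dt.$$
By Lemma S1(a), the expected discounted time with $\bar X_t\le z$ is at most $c\epsilon z$. This bound is trivial for $z\ge1/\epsilon$. Since $\chi$ is nonincreasing with integral $3M^{-1/3}$ over $(0,\infty)$, the display is at most $c\epsilon^2M^{-1/3}$.

**Blocks near the boundary.** Step 3 starts only at times $kH$ with $|X_{kH}|\le M^{2/3}+1$. At such a time, for small $\epsilon$,
$$c_0\le|\nabla\Delta|\le c_1,\qquad |\hat\beta-\nabla\Delta|\le2\sqrt d\,\delta/\epsilon+o(1)\le c_0/2.$$
Each block therefore loses $O(\epsilon^3)$ in conditional mean. By Lemma S1(a), the expected discounted number of blocks is $O(1/\epsilon)$. This proves $L_{\epsilon^3}=O(\epsilon^2)$, so the gaps tend to zero.

If $\delta=o(\epsilon)$, Lemma S2(a), the Lipschitz property of $U_M$ and the continuity of $\bar F$ bound the conditional loss of a block by
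$$\epsilon^3\big[C(j^{\rm f})+\bar F\{X_{kH},\nabla\Delta(S_{kH})\}+o(1)\big].$$
Apply (S.2) with a continuous cutoff that equals one for $|x|\le M^{2/3}+1$ and zero for $|x|\ge M^{2/3}+2$. The term $C(j^{\rm f})$ contributes at most $cM^{-1/3}$ to the limit, and $\bar F$ gives the stated integral. ∎

The last lemma concerns the local problem. Write $Y_u=x+\beta^\top Z_u$. Let $\mathcal G_u$ be the information held by a local rule at time $u$, and let $J[s,u]$ be the union of the panels assessed during $[s,u]$.

**Lemma S4.** *Given $\mathcal G_u$, the variable $Y_u$ has the Gaussian law that it would have if the realized times and panels had been fixed in advance. Its variance $w_u$ satisfies*
$$w_u\ge\int_0^uR(J[u-t,u])\,dt.$$

*Proof.* The costly coordinates of $Z$ are a linear function of the free coordinates plus an independent Brownian motion. Condition on the entire free path. Each new time and panel is then a function of earlier results, and each result is a linear observation of the independent Brownian motion. The first claim follows by induction on the number of assessments, since $\{\tau_k\le u<\tau_{k+1}\}$ is determined by the free path and the first $k$ results.

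For a fixed schedule, every observation is a function of the increments $dZ_{i,s}$ with $s\le u$ and $i\in l\cup J[s,u]$. Revealing all these increments can only reduce the conditional variance. By independence of increments, the remaining variance is the stated integral. ∎

## S2 Proof of the main results

### Proof of Theorem 3.1

Conditioning on the whole path up to time $M$ gives
$$F_{M+M'}(x,\beta)\ge F_M(x,\beta)+EF_{M'}(x+\beta^\top Z_M,\beta).$$
Thus $\int F_M\,dx$ is nonnegative and superadditive in $M$. By Fekete's lemma, the limit in (3.1) exists and equals the supremum over $M$. The ratios in (3.1) increase along $M=2^n$.

By Theorem 4.1, $\kappa$ is bounded on bounded sets. It is positive exactly when $R(\emptyset)>0$, that is, when $\beta_{j^{\rm f}}\ne0$. Together with Lemma S1(b), this proves the assertions about $K$.

Put $\epsilon=\lambda^{1/3}$. Lemma S3, with $\widehat\Delta=\Delta$ and $\bar F=F_M+1$, gives
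$$\limsup\lambda^{-2/3}\inf_\pi L_\lambda(\pi)\le K+cM^{-1/3}.$$
Letting $M\to\infty$ proves the upper bound.

For the lower bound, it suffices to consider regimes with $L_\lambda=O(\epsilon^2)$, whose gaps tend to zero. Let $\chi:\mathbb R\to[0,1]$ be continuous with compact support. Block losses are nonnegative, so Lemma S2(b) gives
$$\frac{L_\lambda}{\epsilon^2}\ge\frac{e^{-\rho H}}M\,\frac H\epsilon\sum_{k\ge0}e^{-\rho kH}E\Big(\chi(X_{kH})\big[F_M\{X_{kH},\nabla\Delta(S_{kH})\}-o(1)\big]\Big).$$
By (S.2), the right side tends to $M^{-1}\int_{\mathcal B}\int\chi(x)F_M\{x,\nabla\Delta(s)\}\,dx\,\nu(ds)$. Let $\chi\uparrow1$ and then $M=2^n\to\infty$. Monotone convergence gives $\liminf L_\lambda/\epsilon^2\ge K$. ∎

### Proof of Theorem 3.2

(a) For each fixed $a>0$, Theorem 3.1 at price $a\lambda$ gives
$$\mathrm{Gap}(\pi_\lambda)+a\lambda\,\mathrm{Cost}(\pi_\lambda)\ge\{Ka^{2/3}+o(1)\}\lambda^{2/3}.$$
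At $a=1$ this is an asymptotic equality. Subtract it, divide by $a-1$, and let $a\to1$ from each side.

(b) For the lower bound, use $\mathrm{Gap}\ge\inf L_\lambda-\lambda N$ with $\lambda=\{2K/(3N)\}^3$. For the upper bound, apply (a) at $(1+\theta)$ times this price. The resulting regimes meet the budget for large $N$. Then let $\theta\downarrow0$.

(c) Assess $j^{\rm f}$ every $h\le1$ time units and treat according to the last contrast. This has cost at most $c/h$. The largest change $D$ in $\Delta(S)$ over an interval starting at $t$ has $E(D^3\mid\mathcal F_t)\le ch^{3/2}$. The conditional treatment loss on that interval is therefore at most
$$hE\{(D-|\Delta(S_t)|)_+\mid\mathcal F_t\}\le ch^{3/2}\{1+|\Delta(S_t)|/\sqrt h\}^{-2}.$$
Summing with Lemma S1(a) gives $\mathrm{Gap}\le ch$. Both upper bounds follow.

Conversely, consider prescheduled regimes with $L_\lambda\le\lambda^{1/2}$, and put $\epsilon^2=C_{\min}e^{-2\rho}\lambda^{1/2}/2$. At most $\epsilon^{-2}/2$ assessments occur in $[1,2]$. For small $\lambda$, that interval thus contains at least $\epsilon^{-2}/3$ disjoint nonrandom blocks of length $\epsilon^2$ with no assessment.

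Let $F^0$ be the infimum of $U_1$ over rules that never assess. It is continuous, and it is positive when $R(\emptyset)>0$. Apply Lemma S2(a), and then (S.1) with $g=(1-|x|)_+F^0$. Since $K>0$, the limit in (S.1) is bounded away from zero on $[1,2]$. Each of the blocks therefore loses at least $c\epsilon^4$, so $L_\lambda\ge c\lambda^{1/2}$. Finally, $\mathrm{Gap}\ge c\lambda^{1/2}-\lambda N$ with $\lambda=\{c/(2N)\}^2$ gives the budget bound. ∎

### Proof of Theorem 4.1

All constants in this proof are absolute. We may assume $\Gamma>0$.

**Step 1: the components of Algorithm 2.** We have $j_k=\emptyset$ for small $k$ and $R(j_k)=0$ for large $k$. Hence $B^{\rm free}$ and the $B^k$ are independent Brownian motions with sum $\beta^\top Z$. The variance rates $q_k$ of the $B^k$ satisfy $q_k\le R(j'_{k-1})\le\Phi(2^{k-1})$ and $\sum q_k\le v^2$. By subadditivity,
$$C(j_k)\le\bar C_k:=v^{-1}\sum_{i\le k}2^{3i/2}\Phi(2^i).$$
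Since $\Phi$ is nonincreasing, $\sum_i2^i\Phi(2^i)\le2\Gamma$. Therefore
$$\sum_kq_kh_k\le5\Gamma,\qquad \sum_{k\in\mathbb Z}v\bar C_k2^{-k/2}\le7\Gamma. \tag{S.5}$$
The spending of the rule is at most $\sum_k\bar C_kM/h_k\le7M\sqrt\Gamma$.

In this step and the next, let $\mathcal G_u$ contain only the path of $B^{\rm free}$ and the recorded values. By the argument of Lemma S4, $Y_u$ is conditionally Gaussian with mean $m_u$. Its variance $w_u$ is the sum over $k$ of $q_k$ times the age of record $k$.

Fix $y\ge\sqrt\Gamma$ and put $D=1+|m_u|/y$. The age limits, (S.5) and $h_k\ge\Gamma/v^2$ give
$$w_u\le5\Gamma\{1+(|m_u|/\sqrt\Gamma)^{3/2}\}\le10y^2D^{3/2}. \tag{S.6}$$
In particular, $E(1+|Y_u|/y\mid\mathcal G_u)\le5D$. Let $\psi_y(z)=y^{-1}(1+|z|/y)^{-2}$, which has integral 2. Jensen's inequality gives
$$D^{-2}\le25y\,E\{\psi_y(Y_u)\mid\mathcal G_u\}. \tag{S.7}$$

**Step 2: the upper bound.** Gaussian moments bound the conditional treatment loss at time $u$ by $\min(\sqrt{w_u},\,cw_u^6|m_u|^{-11})$. By (S.6), this is at most $cyD^{-2}$. Taking $y=\sqrt\Gamma$ in (S.7), its mean is at most $c\Gamma E\psi_{\sqrt\Gamma}(Y_u)$.

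To count assessments, put $y_{kn}=2^nv\sqrt{h_k}$ and $t_{kn}=2^{3(n-1)/2}h_k$ for $n\ge0$. Say that a recording of $B^k$ has *class* $n$ if $n$ is the least index with $|m|\le y_{kn}$ just before it. The record it replaces then has age at least $t_{kn}$.

Fix $k$ and $n$, and abbreviate $y=y_{kn}$ and $t=t_{kn}$. Note that $y\ge\sqrt\Gamma$ and $v^2t\le y^2$. Continue the rule beyond $M$, and let $\mathcal E_u$ be the event that such a recording occurs in $(u,u+t]$. Just before the first one, the conditional mean of $Y_{u+t}$ lies in $[-y,y]$. Conditional Jensen's inequality and (S.6) give
$$(|m_u|-y)_+^8P(\mathcal E_u\mid\mathcal G_u)\le E\{(Y_{u+t}-m_u)^8\mid\mathcal G_u\}=105(w_u+v^2t)^4\le cy^8D^6.$$
Thus $P(\mathcal E_u\mid\mathcal G_u)\le cD^{-2}$, a bound that is trivial when $|m_u|\le2y$.

The intervals of length $t$ preceding these recordings are disjoint and lie in $[0,\infty)$, and $\mathcal E_u$ holds on each of them. By (S.7), the expected number of such recordings before $M$ is at most
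$$\frac1t\int_0^MP(\mathcal E_u)\,du\le cv2^{-(k+n)/2}\int_0^ME\psi_{y_{kn}}(Y_u)\,du.$$
Altogether, $U_M(\eta_{x,\beta};x,\beta)$ is at most
$$\bar F(x,\beta):=c\int_0^ME\Big\{\Gamma\psi_{\sqrt\Gamma}(Y_u)+\sum_{k\in\mathbb Z}\sum_{n\ge0}v\bar C_k2^{-(k+n)/2}\psi_{y_{kn}}(Y_u)\Big\}du. \tag{S.8}$$
By (S.5), $M^{-1}\int\bar F\,dx\le c_*\Gamma$. This proves the upper bound.

**Step 3: a criterion for lower bounds.** Suppose that $G>0$, $u_0\ge0$ and a function $\omega\ge0$ satisfy
$$\int_0^\infty\frac{\omega(j,t)}{\sqrt{2\pi v^2t}}\,dt\le C(j),\qquad w_u+\sum_{\tau_k\le u}\omega(J_k,u-\tau_k)\ge G \tag{S.9}$$
for every panel $j$, every local rule and every $u\ge u_0$. We claim that $\kappa\ge G/8$.

By the Lipschitz property, choose rules $\eta_x$, piecewise constant in $x$, with $\int U_M(\eta_x;x,\beta)\,dx\le M\kappa+1$. Write $\mathbb E$ for expectation followed by integration over $x\in\mathbb R$. Under $\mathbb E$, the distribution of $Y_u$ is Lebesgue measure. Put
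$$T_u=\mathbb E\,\ell(Y_u,A_u),\qquad N=\mathbb E\sum_{\tau_k<M}C(J_k).$$

Fix $u\ge u_0$ and $\theta>0$. On the event $\mathcal A=\{w_u\ge G/2\}$, let $f$ be the Gaussian conditional density of $Y_u$. Set $f=0$ off $\mathcal A$. Then $\mathbb Ef(z)\le1$ for almost every $z$, and
$$f(z)^2\le e^{2y^2/G}f(z+y)f(z-y).$$
Write the last product as a maximum times a minimum. The Cauchy–Schwarz inequality gives, for almost every $y$,
$$\{\mathbb Ef(z)\}^2\le2e^{2y^2/G}\,\mathbb E\min\{f(z+y),f(z-y)\}.$$
For $|z|\le\theta$, either treatment has conditional loss at least $\int_\theta^\infty(y-\theta)\min\{f(z+y),f(z-y)\}\,dy$. Hence
$$\mathbb Ef(z)\le(2T_u/a_\theta)^{1/2},\qquad a_\theta:=\int_\theta^\infty(y-\theta)e^{-2y^2/G}\,dy,$$
and $a_\theta\to G/4$ as $\theta\to0$.

Off $\mathcal A$, the sum in (S.9) is at least $G/2$. By the strong Markov property, given the whole path up to $\tau_k<u$, the event $|Y_u|\le\theta$ has probability at most $2\theta\{2\pi v^2(u-\tau_k)\}^{-1/2}$.

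Now split the identity $2\theta=\mathbb E\,I(|Y_u|\le\theta)$ according to whether $\mathcal A$ occurs. Divide by $2\theta$ and let $\theta\to0$. For almost every $u\in[u_0,M)$,
$$1\le\Big(\frac{8T_u}G\Big)^{1/2}+\frac2G\,\mathbb E\sum_{\tau_k<u}\frac{\omega(J_k,u-\tau_k)}{\sqrt{2\pi v^2(u-\tau_k)}}.$$
The first term is at most $1/2+4T_u/G$. Integrating over $u$ and using the first part of (S.9),
$$\frac{M-u_0}2\le\frac4G\int_0^MT_u\,du+\frac{2N}G\le\frac{4(M\kappa+1)}G.$$
Letting $M\to\infty$ proves the claim.

**Step 4: the lower bound.** For $q,a>0$,
$$\int_0^\infty\min(q,ah^{-3/2})\,dh=3(qa^2)^{1/3}. \tag{S.10}$$
It follows that $\Gamma^3\ge27R(\emptyset)v^2C_{\min}^2$.

Put $h_-=\Gamma/\{4R(\emptyset)\}$ and $h_+=\{8vC(j^{\rm f})/\Gamma\}^2$. Since $\Phi(h)\le\min\{R(\emptyset),vC(j^{\rm f})h^{-3/2}\}$, each of the ranges $h<h_-$ and $h>h_+$ contributes at most $\Gamma/4$ to (3.2). Thus
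$$\int_{h_-}^{h_+}\Phi(h)\,dh\ge\frac\Gamma2,\qquad \frac{h_+}{h_-}\le\frac{256}{27}\Big\{\frac{C(j^{\rm f})}{C_{\min}}\Big\}^2.$$

Let $\alpha=1/(2\Lambda)$. Define $\gamma(t)=\alpha vt^{-3/2}$ on $[\alpha^{2/3}h_-,\alpha^{2/3}h_+]$ and $\gamma=0$ elsewhere. Take $\omega(j,t)=C(j)\int_t^\infty\gamma$. The integral in (S.9) equals $C(j)\alpha\sqrt{2/\pi}\log(h_+/h_-)$, which is at most $C(j)$.

For $u\ge\alpha^{2/3}h_+$, Lemma S4 and subadditivity bound the second expression in (S.9) from below by
$$\int_{\alpha^{2/3}h_-}^{\alpha^{2/3}h_+}\big\{R(J[u-t,u])+\gamma(t)C(J[u-t,u])\big\}\,dt\ge\alpha^{2/3}\int_{h_-}^{h_+}\Phi(h)\,dh.$$
Step 3 applies with $G=\alpha^{2/3}\Gamma/2$. Since $16\cdot2^{2/3}<26$, the lower bound follows. ∎

### Proof of Theorem 4.2

Let $\Sigma'$ be the conditional covariance matrix defined before the theorem. Then $R(j)$ is the minimum of $(\beta_{j^{\rm f}}-z)^\top\Sigma'(\beta_{j^{\rm f}}-z)$ over vectors $z$ supported on $j$. Hence
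$$\mu_-\sum_{i\in j^{\rm f}\setminus j}\beta_i^2\sigma_i^2\le R(j)\le\mu_+\sum_{i\in j^{\rm f}\setminus j}\beta_i^2\sigma_i^2.$$

Steps 1 and 2 of the preceding proof use the function $R$ in (3.2) only as an upper bound on residual variances that vanishes at $j^{\rm f}$. They therefore apply with the right side in its place. The minimization then separates over $i$, and (S.10) shows that the integral equals $3\mu_+^{1/3}\Gamma_0$. This proves the upper bound and the description of the panels.

For the lower bound, omit the indices with $\beta_i=0$ and put
$$q_i=\mu_-\beta_i^2\sigma_i^2,\qquad t_i=(vC_i/q_i)^{2/3},\qquad \omega(j,t)=\sum_{i\in j}q_i(t_i-t)_+.$$
The integral in (S.9) is at most $4C(j)/(3\sqrt{2\pi})\le C(j)$. By Lemma S4, $w_u$ is at least the sum over $i$ of $q_i$ times the time since covariate $i$ was last known. The second condition in (S.9) therefore holds for $u\ge\max_it_i$, with $G=\sum_iq_it_i=\mu_-^{1/3}\Gamma_0$. Step 3 completes the proof. ∎

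### Proof of Theorem 4.3

For (a), apply Lemma S3 with $\bar F=F_M+1$ and compare with Theorem 3.1.

For (b), we apply Lemma S3 with the function $\bar F$ in (S.8), after checking its continuity for $\beta\ne0$. The quantity $\int_0^ME\psi_y(Y_u)\,du$ is continuous in $(x,\beta,y)$ for $y>0$ and is at most $c\sqrt M/v$. The numbers $\Gamma$, $\bar C_k$ and $y_{kn}$ are continuous in $\beta$. The bound $\Phi(h)\le\min\{R(\emptyset),vC(j^{\rm f})h^{-3/2}\}$ makes the series converge locally uniformly. The first term of (S.8), defined as zero when $\Gamma=0$, is continuous there too. Thus $\bar F$ is continuous. The spending was bounded in Step 1 of the proof of Theorem 4.1, and $M^{-1}\int\bar F\,dx\le c_*\Gamma$, so (b) follows.

For (c), we have $\delta\le\zeta\epsilon$ and $\lambda\le\epsilon^3$. Lemma S3 gives
$$L_\lambda(\hat\pi)\le L_{\epsilon^3}(\hat\pi)=O(\epsilon^2)=O(\lambda^{2/3}+\delta^2).\qquad∎$$
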